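# Cauchy Combination Tests with Regression P-values: Worst-Case Critical Values and an Exact Alternative

Claude

*Autonomous unpublished manuscript*

**Summary.** The truncated Cauchy combination test (TCCT) is applied to regression $t$-tests, although its theory concerns $z$-scores. We study $d$ two-sided $t$-tests with $\nu$ degrees of freedom that share one normal response. Let $K$ be the squared ratio of the $t$ critical values at levels $\alpha/d$ and $\alpha$. At all sufficiently small levels, the worst-case critical values of TCCT, the Cauchy combination test and the harmonic mean test equal the Cauchy critical value times a factor of order $\nu\log(1+K/\nu)$, uniformly in $\nu$ and $d$. As $\alpha\to0$, we find the sharp constant when $K/\nu$ tends to zero or infinity. In particular, with $\nu$ fixed and $d$ large, regression p-values need the full $\log d$ correction of arbitrary dependence. When $\log(1/\alpha)=o(\nu)$, the results extend to all $t$-tests on jointly normal data, including data with missing observations. We also give a replacement test for a shared normal response, or for normal responses on a shared design. It is valid at every level and sample size, for any number or a continuum of p-values, and for one-sided p-values its worst-case size is exactly $\alpha$.

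## 1. Introduction

A method for combining p-values is most useful when it can be calibrated without knowing their dependence. The Cauchy combination test (CCT) of Liu and Xie (2020) and the harmonic mean p-value of Wilson (2019) are popular for this reason. CCT can be defeated by one p-value near 1, which has led to truncated versions (Fang et al., 2023). Chen, Xu and Gao (2025) proposed TCCT, which discards the p-values above 0.5. They recommend it for genome-wide association studies (GWAS) and for longitudinal data, with one regression for each marker or timepoint. They also ask for a version that combines a continuum of p-values.

Two kinds of theory are available. The first says that no correction is needed at small levels. This is known for a fixed number of correlated $z$-scores (Liu and Xie, 2020; Gui, Jiang and Wang, 2023), and for a fixed joint law with regular variation, such as the multivariate $t$ (Chakraborty et al., 2025; Gui et al., 2025). Liu and Xie also let $d$ grow when the correlation matrix has bounded eigenvalues. At fixed levels, Ota (2026) describes the distortion caused by equicorrelated $z$-scores. The second kind of theory allows arbitrary dependence, and says that the critical value must then be multiplied by about $\log d$ (Vovk and Wang, 2020; Chen et al., 2023). Neither tells a user of linear regression what correction is needed for a given sample size, number of tests and level.

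In this paper we answer that question for normal linear models at small levels. The correction is governed by the squared ratio $K$ of the Bonferroni $t$ critical value to the ordinary one. It is asymptotic to $K$ while $K$ is small compared with the degrees of freedom $\nu$, and it eventually reaches $\log d$. Ordinary regressions of one normal response can therefore be as unfavorable as arbitrary dependence. Between the two extremes is a range in which the correction grows like $d^{2/\nu}$, an effect of estimating the variance.

We then give a test whose critical value depends only on $\nu$ and the level. Like TCCT, it has nonnegative scores and needs no resampling. When the regressions share a normal response, or share a design and have jointly normal responses, it is valid in finite samples, also for a continuum of tests.

Our tools are geometric. The view of regression tests as caps on a sphere goes back to Hotelling (1939). The closest recent use we know is by Wei (2026), who bounds the Benjamini–Hochberg procedure for Student tests with a maximal inequality. We use the level-set method of Talenti (1976) and classical inequalities between capacity and volume. The contribution is their application to combination tests, together with the matching constructions.

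Section 2 states the results, Section 3 relates them to GWAS and longitudinal data, and Section 4 lists what remains open. The proofs are in Web Appendices A–C.

## 2. Theory for Regression P-values

### 2.1 Main theory

Let $Z$ be a standard normal vector in $\mathbb R^{n+1}$. A *$t$-family* is a collection
$$t_i=\sqrt{\nu_i}\,\frac{a_i^TZ}{|P_iZ|},\qquad i=1,\dots,d,$$
where $a_i$ is a unit vector, $P_i$ is an orthogonal projection of rank $\nu_i\ge\nu$, and $P_ia_i=0$. Null $t$-statistics from normal linear models with jointly normal errors always have this form.

We call the family *balanced* if $n=\nu$. Then $t_i=\sqrt\nu\cot\theta_i$, where $\theta_i$ is the angle between $a_i$ and the uniform point $\xi=Z/|Z|$ of the sphere $S^\nu$. Regressions that share a normal response form a balanced family. Regressions of jointly normal responses on a common design form a mixture of balanced families (Section 3).

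Let $p_i$ be the two-sided p-values, and let the weights $w_i\ge0$ sum to 1. We consider
$$T=\sum_{i=1}^d w_if(p_i),\qquad \cot(\pi p)\le f(p)\le\frac1{\pi p}.$$
The lower bound on $f$ gives CCT, its positive part gives TCCT, and the upper bound gives the harmonic mean test.

Let $c$ be the smallest number such that $P(T>c)\le\alpha$ for all weights and all balanced families. The Cauchy critical value is $\cot(\pi\alpha)\sim1/(\pi\alpha)$, so the required correction is measured by
$$R=\pi\alpha c.$$
Define $\bar R\ge R$ in the same way over all $t$-families, with $n$ unrestricted.

Let $\tau_\nu(p)$ be the two-sided level-$p$ critical value of the $t_\nu$ distribution, and put
$$K=\left\{\frac{\tau_\nu(\alpha/d)}{\tau_\nu(\alpha)}\right\}^2,\qquad \Lambda=\frac\nu2\log\left(1+\frac{2K}{\nu}\right).$$
A cap of angular radius $\theta$ in $S^n$ has probability $u_n(\theta)=\kappa_n\int_0^\theta\sin^{n-1}x\,dx$, where $\kappa_n$ is the normalizing constant. Define
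$$\mathcal I_n\{u_n(\theta)\}=u_n'(\theta),\qquad J_n(u)=\int_u^{1/2}\mathcal I_n(v)^{-2}\,dv .$$
We begin with a computable critical value.

**Lemma 1.** *Let $\nu\ge2$, let $\alpha_1,\alpha_2,\alpha_3>0$ have sum $\alpha\le0.1$, and let $\alpha_3/d\le\beta\le0.1$. For every $t$-family, with probability at least $1-\alpha$,*
$$\pi T\le 2\log\frac e\beta+\frac{\nu(n-1)}{\nu-1}\left\{\tau_\nu(\beta)+\frac1{\tau_\nu(\beta)}\right\}^2J_n(\alpha_1)+\frac1{\alpha_2}\log\frac{\beta d}{\alpha_3}.$$

In the limits below, $\nu$ and $d$ may vary with $\alpha$ in any way consistent with the stated conditions.

**Theorem 1.**

*(a) There are absolute constants $\alpha_0>0$ and $C$ such that $\Lambda/C\le R\le C\Lambda$ for all $\nu\ge1$, $d\ge1$ and $\alpha\le\alpha_0$.*

*(b) If $\alpha\to0$ and $K/\nu\to0$, then $R\sim K$. If moreover $K=o(\sqrt\nu)$, this correction is already needed for equal weights and equicorrelated normal responses on a common design.*

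*(c) If $\alpha\to0$ and $K/\nu\to\infty$, then $R\sim(\nu/2)\log(K/\nu)$.*

In both (b) and (c) the conclusion is $R\sim\Lambda$. Table 1 gives three special cases.

| Regime, with $\alpha\to0$ | $R$ is asymptotic to |
|---|---|
| $\log(d/\alpha)=o(\nu)$ | $1+\log d/\log(1/\alpha)$ |
| $\nu=o\{\log(1/\alpha)\}$ and $d^{2/\nu}=o(\nu)$ | $d^{2/\nu}$ |
| $\nu\log(2\nu)=o(\log d)$ | $\log d$ |

*Table 1. Worst-case correction to the Cauchy critical value.*

Unless the level is exponentially small in $\nu$, unbalanced families are no worse.

**Theorem 2.** *Parts (a) and (c) of Theorem 1 hold for $\bar R$ under the additional condition $\log(1/\alpha)\le\nu$. Part (b) holds for $\bar R$ under the additional condition $\log(1/\alpha)=o(\nu)$.*

We can now say when the uncorrected test is safe.

**Corollary 1.** *Let $\alpha\to0$ and $\nu\to\infty$. The supremum of $P\{T>\cot(\pi\alpha)\}$ over weights and balanced families is $\{1+o(1)\}\alpha$ if and only if*
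$$\log d=o\big[\min\{\nu,\log(1/\alpha)\}\big].$$
*The same holds for the supremum over weights and equicorrelated normal responses on a common design.*

The proof also shows that Theorem 2 of Chen, Xu and Gao (2025) needs a condition on the correlations, such as the eigenvalue condition of Liu and Xie (2020). Take $d=\lceil t^\eta\rceil$ equally weighted $z$-scores, where $\eta>0$, with common correlation $\rho\in(1/(1+\eta),1)$. Then
$$\liminf_{t\to\infty}\pi t\,P(T>t)\ge1/\rho>1.\tag{1}$$

### 2.2 A test with exact worst-case size

Define the score and critical value
$$G_\nu(p)=\int_p^1\frac{1-u}{\mathcal I_\nu(u)^2}\,du,\qquad c_\nu^*(\alpha)=\int_0^1G_\nu\{\min(u,\alpha)\}\,du .$$
The score is decreasing and vanishes at 1, so a large p-value cannot cancel a small one. It is the Green function of the sphere, written on the p-value scale.

Let $p^+(s)$ be the one-sided p-values of a balanced family with unit vectors $a(s)$ that depend measurably on an index $s$. For any probability measure $w$ on the index set, put
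$$S=\int G_\nu\{p^+(s)\}\,w(ds).$$

**Theorem 3.** *For every $\nu\ge1$ and $0<\alpha<1$,*
$$\sup P\{S>c_\nu^*(\alpha)\}=\alpha,$$
*where the supremum is over all balanced families and all $w$. It is unchanged if we allow only finite families with equal weights.*

The combined p-value is the solution of $c_\nu^*(\alpha)=S$, or 1 if $S\le c_\nu^*(1)$. For two-sided p-values we include both directions of each test with half the weight:
$$S=\tfrac12\sum_{i=1}^dw_i\{G_\nu(p_i/2)+G_\nu(1-p_i/2)\}.\tag{2}$$
This test is valid by Theorem 3, although its size need not reach $\alpha$. In the range of Theorem 1(b), and under a mild bound on $\nu$, it gives up essentially nothing against the corrected TCCT.

**Corollary 2.** *Let $\alpha\to0$, $K/\nu\to0$ and $\alpha\log(1/\alpha)\log\nu\to0$. Use equal weights and fix $\epsilon>0$. Eventually, for every vector of p-values, $T>c$ implies that the statistic (2) exceeds $c^*_\nu\{(1+\epsilon)\alpha\}$.*

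### 2.3 Intuitions behind the new score

Near $a_i$, the p-value is proportional to $\theta_i^\nu$. The function $|x|^{-b\nu}$ on $\mathbb R^\nu\setminus\{0\}$ is strictly subharmonic when $b>1-2/\nu$. For such a score $p^{-b}$, replacing one test by a small cloud of nearby tests enlarges the rejection region. The Cauchy score has $b=1$. The new score has $G_\nu(p)\sim C_\nu p^{-(1-2/\nu)}$ for $\nu\ge3$, while $G_2(p)=-\log p$ is Fisher's score.

The next theorem shows that $1-2/\nu$ is the largest exponent that needs no correction, and gives the exact cost of each larger exponent below 1.

**Theorem 4.** *Fix $\nu\ge3$ and $0<b<1$, and let $M_b=(\sum_iw_ip_i^{-b})^{-1/b}$. With the supremum over all $d$, weights and balanced families,*
$$\lim_{\alpha\to0}\frac{\sup P(M_b<\alpha)}{\alpha}=\begin{cases}1,& b\le1-2/\nu,\\[2mm] \left[\dfrac{\Gamma\{(1-b)\nu/2\}\,\Gamma(1+b\nu/2)}{\Gamma(\nu/2)}\right]^{1/b}>1,& b>1-2/\nu.\end{cases}$$

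## 3. Applications

### 3.1 GWAS

Suppose a trait with independent $N(0,\sigma^2)$ errors is regressed on each of $d$ markers, with the same adjusting covariates. Projecting out the covariates leaves a space of dimension $\nu+1$. Under the null, the projected trait is $\sigma Z$ and the normalized projected markers are the $a_i$. The family is therefore balanced, and every balanced family arises from some real-valued predictors.

By conditioning, the upper bounds and the validity of the new test hold for random markers with any joint distribution, provided they are independent of the errors and the $t$-statistics are defined.

### 3.2 Longitudinal data

Suppose independent subjects have Gaussian error curves with a common, arbitrary covariance and positive variances. The response at each timepoint is regressed on the same design. After the adjusting covariates are projected out, the law of the errors is invariant under rotations of $\mathbb R^{\nu+1}$.

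We may thus replace the direction of the tested covariate by an independent uniform $\xi$. Given the errors, the family is balanced. For jointly measurable curves, Theorem 3 then provides a finite-sample functional test with no smoothness assumption.

If different subjects are observed at different timepoints, independently of the errors, finitely many such regressions form a $t$-family given the observation pattern. Lemma 1 and Theorem 2 apply, with $\nu$ a lower bound on the degrees of freedom.

## 4. Discussion

The robustness of Cauchy-type tests depends on the sample size as well as on the number of tests. Our results describe the worst case, and a particular data set may need a much smaller correction. The constants in Theorem 1(a) are not explicit, so finite-sample calibration should use Lemma 1 or Theorem 3.

Three questions remain open. When $K$ is comparable with $\nu$, we have the order of $R$ but not its constant. We have not determined $\bar R$ in general when $\log(1/\alpha)$ is much larger than $\nu$. Finally, beyond the range $K=o(\sqrt\nu)$ our lower bounds use a shared response, and the worst case for normal responses on a shared design may be smaller.

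## References

Betsakos, D. (2004). Symmetrization, symmetric stable processes, and Riesz capacities. *Trans. Amer. Math. Soc.* 356, 735–755.

Chakraborty, P., Guo, F. R., Shedden, K. and Stoev, S. (2025). On the universal calibration of heavy-tailed combination tests. arXiv:2509.12066.

Chen, B., Xu, W. and Gao, X. (2025). Truncated Cauchy combination test: a robust and powerful p-value combination method with arbitrary correlations. arXiv:2506.12489.

Chen, Y., Liu, P., Tan, K. S. and Wang, R. (2023). Trade-off between validity and efficiency of merging p-values under arbitrary dependence. *Statist. Sinica* 33. arXiv:2007.12366.

Fang, Y., Chang, C., Park, Y. and Tseng, G. C. (2023). Heavy-tailed distribution for combining dependent p-values with asymptotic robustness. *Statist. Sinica* 33. arXiv:2103.12967.

Ghosh, B. K. (1973). Some monotonicity theorems for $\chi^2$, $F$ and $t$ distributions with applications. *J. Roy. Statist. Soc. B* 35, 480–492.

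Gui, L., Jiang, Y. and Wang, J. (2023). Aggregating dependent signals with heavy-tailed combination tests. arXiv:2310.20460.

Gui, L., Mao, T., Wang, J. and Wang, R. (2025). Validity and power of heavy-tailed combination tests under asymptotic dependence. arXiv:2508.05818.

Hotelling, H. (1939). Tubes and spheres in $n$-spaces, and a class of statistical problems. *Amer. J. Math.* 61, 440–460.

Landkof, N. S. (1972). *Foundations of Modern Potential Theory.* Springer.

Liu, Y. and Xie, J. (2020). Cauchy combination test: a powerful test with analytic p-value calculation under arbitrary dependency structures. *J. Amer. Statist. Assoc.* 115, 393–402.

Méndez-Hernández, P. J. (2006). An isoperimetric inequality for Riesz capacities. *Rocky Mountain J. Math.* 36, 675–682.

Ota, H. (2026). Fixed-level calibration of the Cauchy combination test. arXiv:2603.22668.

Pólya, G. and Szegő, G. (1951). *Isoperimetric Inequalities in Mathematical Physics.* Princeton University Press.

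Talenti, G. (1976). Elliptic equations and rearrangements. *Ann. Scuola Norm. Sup. Pisa* 3, 697–718.

Vovk, V. and Wang, R. (2020). Combining p-values via averaging. *Biometrika* 107, 791–808.

Wei, Z. (2026). Uniform FDR consistency of the Benjamini–Hochberg procedure under Gaussian dependence. arXiv:2611.40273.

Wilson, D. J. (2019). The harmonic mean p-value for combining dependent tests. *Proc. Natl. Acad. Sci.* 116, 1195–1200.

## Web Appendix A: Proofs of Lemma 1 and the upper bounds

Throughout, $C$ is an absolute constant that may change from line to line. We write $\tau=\tau_\nu(\alpha)$ and $K_\beta=\tau_\nu(\beta)^2/\tau^2$. Note that $\Lambda\ge\frac12\min(K,\nu)$.

### Estimates for $t$ quantiles

The function $h_n=u_n'/u_n$ decreases on $(0,\pi)$, because $u_n$ is log-concave. For $\theta<\pi/2$ put $t=\sqrt n\cot\theta$, so that $t=\tau_n(p)$ with $p=2u_n(\theta)$. Then
$$\sqrt n\,t=n\cot\theta\le h_n(\theta)\le n\cot\theta+\tan\theta=\sqrt n\,(t+1/t).\tag{A1}$$
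To see this, let $k(\theta)$ be either bound. The function $\sin^{n-1}\theta/k(\theta)$ vanishes at 0. Its derivative is $\sin^{n-1}\theta$ times $1+n^{-1}\tan^2\theta$ for the lower bound, and times $1-2\sec^2\theta/k^2$ for the upper bound. Integration gives (A1).

With $L=\log(1/p)$ we have $dL/d\log t=h_n\sin\theta\cos\theta$. Hence
$$\max\left(\frac1n,\frac1{1+t^2}\right)\le\frac{d\log t}{dL}\le\frac1n+\frac1{t^2},\qquad \frac{d\log(n+t^2)}{dL}\le\frac2n.\tag{A2}$$
Within $p\le0.2$, multiplying $p$ by a constant therefore changes $\tau_n(p)$ by a bounded factor. This factor is $1+o(1)$ if $n\to\infty$ and $p\to0$.

The quantile $\tau_n(p)$ decreases in $n$ (Ghosh, 1973), and the normal quantile satisfies $\tau_\infty(p)^2\sim2\log(1/p)$. Together with (A2), this gives
$$\tau_\infty(p)^2\le\tau_n(p)^2\le n(p^{-2/n}-1),\qquad d^{2/\nu}\le K\le d^{2/\nu}(1+\nu/\tau^2).\tag{A3}$$
Table 1 follows from Theorem 1 and (A3). Comparison with $n=1$ also shows that the $t_n$ density at zero is at least $1/\pi$. Thus $h_n\ge2\sqrt n/\pi$ on $(0,\pi/2]$.

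We next show that, for $n\ge5$ and $u\le0.1$,
$$nu\,\tau_n(2u)^2J_n(u)\le100,\qquad \limsup_{n\to\infty,\;u\to0}nu\,\tau_n(2u)^2J_n(u)\le1.\tag{A4}$$
Let $t_s$ and $h_{(s)}$ be the values of $t$ and $h_n$ at the cap of probability $ue^s$. The quantity in (A4) equals
$$\int_0^{\log\{1/(2u)\}}nt_0^2h_{(s)}^{-2}e^{-s}\,ds .$$
Here $h_{(s)}^2\ge n\max(t_s^2,4/\pi^2)\ge n(1+t_s^2)/4$. By (A2), $d\log(1+t^2)/dL\le0.8$ when $t\ge2$, so $1+t_0^2\le5e^{0.8s}(1+t_s^2)$. The integrand is therefore at most $20e^{-0.2s}$. For fixed $s$ it is also at most $e^{-s}t_0^2/t_s^2\to e^{-s}$, and (A4) follows by dominated convergence.

### A level-set inequality

Expectations here refer to the uniform law on $S^n$. We use the Lévy–Schmidt isoperimetric inequality: a subset of $S^n$ with probability $u\in(0,1)$ has normalized perimeter at least $\mathcal I_n(u)$. The following argument is that of Talenti (1976).

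**Lemma 2.** *Let $V$ belong to the Sobolev space $H^1(S^n)$, and put $m(s)=P(V>s)$. Suppose that $F$ is continuous and $E\langle\nabla\psi,\nabla V\rangle\le F(E\psi)$ for every $\psi\in H^1$ with $0\le\psi\le1$. Then*
$$\mathcal I_n\{m(s)\}^2\le-F\{m(s)\}\,m'(s)$$
*for almost every $s$ with $0<m(s)<1$.*

*Proof.* Take $\psi=\min\{1,(V-s)_+/\delta\}$ and $D=\{s<V<s+\delta\}$. The hypothesis gives $E(|\nabla V|^2;D)\le\delta F(E\psi)$. The coarea formula, isoperimetry and the Cauchy–Schwarz inequality give
$$\left[\int_s^{s+\delta}\mathcal I_n\{m(v)\}\,dv\right]^2\le\{E(|\nabla V|;D)\}^2\le\delta F(E\psi)\{m(s)-m(s+\delta)\}$$
for small $\delta$. Divide by $\delta^2$ and let $\delta\downarrow0$. ∎

### Proof of Lemma 1

Let $g_i=\min(1/p_i,1/\beta)$ and $V=\sum_iw_ig_i$. Then
$$\pi T\le V+\sum_iw_i(1/p_i-1/\beta)_+ .$$
Outside an event of probability at most $\alpha_3$, every $p_i$ is at least $\alpha_3/d$. The last sum, restricted to this case, has mean at most $\log(\beta d/\alpha_3)$. By Markov's inequality, it exceeds $\alpha_2^{-1}\log(\beta d/\alpha_3)$ with probability at most $\alpha_2+\alpha_3$.

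To bound $V$, project $\xi\in S^n$ on the span of $a_i$ and the range of $P_i$. Let $r$ be the length of the projection and $\theta$ its angle with $a_i$. The angle has density $u_{\nu_i}'$ and is independent of $r$ and the remaining coordinates. The beta law of $r^2$ gives $Er^{-2}=(n-1)/(\nu_i-1)$.

The function $g_i$ is a Lipschitz function of $\theta$. Its gradient is $O(1/r)$, and the set $\{r=0\}$ is empty or has codimension at least 3. Hence $g_i\in H^1$, and
$$\langle\nabla\psi,\nabla g_i\rangle=r^{-2}g_i'(\theta)\,\partial_\theta\psi .$$

Let $2u_{\nu_i}(\theta_\beta)=\beta$. Then $g_i'u_{\nu_i}'$ vanishes on $(0,\theta_\beta)$ and equals $-h_{\nu_i}^2/2$ on $(\theta_\beta,\pi/2)$. Since $h_{\nu_i}$ decreases and $0\le\psi\le1$, the second mean value theorem gives, on almost every meridian,
$$\int_0^{\pi/2}g_i'\,\partial_\theta\psi\;u_{\nu_i}'\,d\theta\le\tfrac12h_{\nu_i}(\theta_\beta)^2 .$$
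The range $(\pi/2,\pi)$ is symmetric. By (A1) and $1\le\tau_{\nu_i}(\beta)\le\tau_\nu(\beta)$, Lemma 2 applies to $V$ with the constant
$$F=\frac{\nu(n-1)}{\nu-1}\{\tau_\nu(\beta)+1/\tau_\nu(\beta)\}^2 .$$

Put $s_0=2EV=2\log(e/\beta)$, so that $m(s_0)\le1/2$. If $m(s_0+z)>\alpha_1$, then
$$z\le F\int_{s_0}^{s_0+z}\frac{-m'}{\mathcal I_n(m)^2}\,ds<FJ_n(\alpha_1).$$
Therefore $P\{V>s_0+FJ_n(\alpha_1)\}\le\alpha_1$. ∎

### Upper bounds in Theorems 1 and 2

Let $\alpha\le0.1$ and fix $0<\epsilon\le1/3$.

Suppose first that $\nu\le4$. Take $\beta=\alpha$ in the first paragraph of the preceding proof, and use $V\le1/\alpha$. This gives
$$\bar R\le1+\log(d/\epsilon)/(1-\epsilon).$$
By (A3), $\log d\le(\nu/2)\log K\le\Lambda+2$. The upper bounds in (a) and (c) follow. Case (b) cannot occur, since $K\ge1$.

Now let $\nu\ge5$ and $\beta\le\alpha$. By (A3) and $\tau^2\le\tau_5(\alpha)^2\le5\alpha^{-2/5}$,
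$$\alpha\log(e/\beta)\le C\alpha\tau^2K_\beta\le C\alpha^{3/5}K_\beta.\tag{A5}$$
The ratio $\tau/\tau_n(\alpha)$ is 1 for balanced families. For all $n\ge\nu$, (A3) shows that it is bounded when $\log(1/\alpha)\le\nu$, and tends to 1 uniformly when $\alpha\to0$ and $\log(1/\alpha)=o(\nu)$.

Suppose $\alpha_1\ge\epsilon\alpha$. Lemma 1, (A4) and (A5) bound $R$, and also $\bar R$ under the conditions of Theorem 2, by
$$BK_\beta+\frac\alpha{\alpha_2}\log\frac{\beta d}{\alpha_3}.\tag{A6}$$
Here $B$ is bounded in terms of $\epsilon$ alone, and $B\le\{1+o(1)\}\alpha/\alpha_1$ in case (b).

If $K\le\nu$, take $\alpha_2=\alpha_3=\epsilon\alpha$ and $\beta=\epsilon\alpha/d$. Then (A6) is at most $C_\epsilon K$. In case (b) it is at most $\{1+o(1)\}K/(1-2\epsilon)$.

If $K>\nu$, take $\alpha_1=\alpha_3=\epsilon\alpha$ and choose $\beta$ with $K_\beta=\nu$. By (A2), $\log(\beta d/\alpha)\le(\nu/2)\log(K/\nu)$. So (A6) is at most
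$$C_\epsilon\nu+\frac{\nu\log(K/\nu)}{2(1-2\epsilon)} .$$
Taking $\epsilon=1/3$ proves the upper bound in (a). Letting $\epsilon\downarrow0$ proves those in (b) and (c). ∎

We also need
$$\alpha\log d=o(\Lambda)\qquad(\alpha\to0).\tag{A7}$$
For $\nu\le4$ this was shown above. Otherwise choose $K_\beta=\min(K,\nu)$. Then $\log d\le\log(1/\beta)+\log(\beta d/\alpha)\le\log(1/\beta)+\Lambda$, and (A5) applies.

## Web Appendix B: Proofs of the lower bounds and Corollary 1

Identical tests give $R\ge\pi\alpha\cot(\pi\alpha)=1-o(1)$. For larger bounds we use equal weights and draw the $a_i$ at random. If the averaged rejection probability exceeds $\alpha$, so does that of some fixed balanced family. All limits are as $\alpha\to0$.

**Lemma 3.** *Fix $\epsilon\in(0,1/2)$. Let $M$ be bounded away from zero, with $\alpha\log d=o(M)$, and let $\gamma dM/\alpha\to\infty$. Suppose the $t_i$ are independent and identically distributed given a $\sigma$-field $\mathcal F$. Suppose that, uniformly on an event $A\in\mathcal F$ of probability $\{1+\epsilon-o(1)\}\alpha$,*

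*(i) $E(p_1^{-1};\,p_1\ge\gamma\mid\mathcal F)\ge\{1-o(1)\}M/\alpha$;*

*(ii) $P(|t_1|\le v\mid\mathcal F)\le Cv$ for all $v>0$.*

*Then $P\{\pi\alpha T>(1-\epsilon)M\}>\alpha$ eventually.*

*Proof.* The partial fraction expansion of the cotangent gives $\pi\cot(\pi p)\ge1/p-3/(1-p)$. Also $1-p_i\ge(2/\pi)\arctan|t_i|$. Hence
$$\pi T\ge d^{-1}\sum_ip_i^{-1}-C-Cd^{-1}\sum_i|t_i|^{-1}.$$
Work conditionally on $\mathcal F$, on the event $A$. The variables $p_i^{-1}1\{p_i\ge\gamma\}$ are at most $1/\gamma$. If their mean is $m$, their average has variance at most $m/(\gamma d)=o(m^2)$. The first term is thus at least $\{1-o_P(1)\}M/\alpha$.

For $z\ge1$, truncation at $dz$, condition (ii) and Markov's inequality give
$$P\Big(d^{-1}\sum_i|t_i|^{-1}>z\,\Big|\,\mathcal F\Big)\le C\{1+\log(dz)\}/z .$$
The other terms are therefore $o_P(M/\alpha)$. The conditional rejection probability tends to 1 uniformly on $A$. ∎

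### Checking condition (ii)

If $X$ has a symmetric unimodal density bounded by $b_0$, then
$$P(|z+X|\le v)\le2v\min(b_0,1/|z|).\tag{B1}$$
The second bound is trivial for $v\ge|z|/2$. For smaller $v$, the density on the relevant interval is at most $1/|z|$.

Fix a pole $e$. Two-sided p-values ignore signs, so we may suppose that $\xi$ and $a_1$ make angles $\theta,\phi\le\pi/2$ with $e$. If $a_1$ has uniform longitude, then
$$s:=\xi^Ta_1=\cos\theta\cos\phi+W\sin\theta\sin\phi,\tag{B2}$$
where $W$ is a coordinate of a uniform point on $S^{\nu-1}$. We have $EW^2=1/\nu$. For $\nu\ge3$ the density of $W$ is unimodal and at most $\sqrt\nu$.

Suppose $\nu\ge3$ and that $\sqrt\nu\cot\theta$ and $\sqrt\nu\cot\phi$ are at least 1. Either $\sin\theta\sin\phi\ge1/2$, or one cosine exceeds $1/\sqrt2$ and then $\cos\theta\cos\phi\ge1/(2\sqrt\nu)$. In both cases (B1) gives
$$P(|t_1|\le v\mid\theta,\phi)\le P(|s|\le v/\sqrt\nu\mid\theta,\phi)\le4v.\tag{B3}$$

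### Tests placed on a shell

Define $\theta_0$ by $\sqrt\nu\cot\theta_0=\tau$.

**Lemma 4.** *Fix $\delta,\epsilon'\in(0,1)$. Let $1<k\le(1-\delta)K$, $k=o(\nu)$ and $\alpha\log d=o(k)$. Eventually some balanced family satisfies $P\{\pi\alpha T>(1-\epsilon')k\}>\alpha$. If $k=o(\sqrt\nu)$, the same holds for normal responses with common correlation $1-(1-1/k)\sin^2\theta_0$.*

*Proof.* Fix a small $\epsilon>0$ with $(1+\epsilon)^2(1-\delta)<1-\delta/2$. Draw the $a_i$ independently with uniform longitude, at the angle $\phi$ given by $\sin^2\phi=(1-1/k)\sin^2\theta_0$. Let $\mathcal F=\sigma(\xi)$ and
$$A=\{\epsilon\alpha\le2u_\nu(\theta)\le(1+2\epsilon)\alpha\}.$$
On $A$, (A2) gives $\sin^2\theta=\{1+O(1/\nu)\}\sin^2\theta_0$ and $\nu\cot^2\theta\sim\tau^2$. Therefore
$$\sin^2\phi=(1-1/k')\sin^2\theta\quad\text{with }k'\sim k.\tag{B4}$$
Condition (ii) follows from (B3). Define $\gamma$ by $\tau_\nu(\gamma)^2=(1-\delta/2)K\tau^2$. By (A2), $\gamma d/\alpha\to\infty$.

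For condition (i), put $r=\cos\theta$ and $\rho=\cos\phi>r$. Let $b_n(s)=\kappa_n(1-s^2)^{(n-2)/2}$, for $|s|<1$, be the density of a coordinate on $S^n$. By (B2), $s$ has density
$$q(s\mid r)=\sigma_r^{-1}b_{\nu-1}\{(s-\rho r)/\sigma_r\},\qquad \sigma_r^2=(1-\rho^2)(1-r^2).$$
The product $b_\nu(r)q(s\mid r)$ is proportional to $(1-\rho^2-r^2-s^2+2\rho rs)_+^{(\nu-3)/2}$, so it is symmetric in $r$ and $s$.

Let $p(s)$ be the two-sided p-value at cosine $s>0$. By (A1), $p(s)\le2b_\nu(s)(1-s^2)/(\nu s)$, with asymptotic equality at $s=r$. For any interval $D\subset(0,1)$, it follows that
$$p(r)\,E\{p(s)^{-1};s\in D\}\ge\{1-o(1)\}\frac{1-r^2}r\int_D\frac s{1-s^2}\,q(r\mid s)\,ds.$$
Substitute $x=(r-\rho s)/\sigma_s$, for which $dx/ds=-(\rho-rs)/\{(1-s^2)\sigma_s\}<0$. With $s_0=r/\rho$, the right side becomes
$$\{1-o(1)\}\int_{x(D)}\frac{\tan^2\theta}{(ss_0)^{-1}-1}\;b_{\nu-1}(x)\,dx.\tag{B5}$$

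Put $v=s/\sqrt{1-s^2}$, so that $t_1=\sqrt\nu\,v$. By (B4), its value at $s_0$ is $v_0=\sqrt{k'}\cot\theta$. Take $D=\{s:|v/v_0-1|\le\epsilon\}$. On $D$ we eventually have $p(s)\ge\gamma$. Moreover, since $s^{-2}=1+v^{-2}$,
$$(ss_0)^{-1}-1\le\tfrac12(v^{-2}+v_0^{-2})\le(1-\epsilon)^{-2}v_0^{-2}.$$
The fraction in (B5) is thus at least $(1-\epsilon)^2k'$.

It remains to show that $x(D)$ has $b_{\nu-1}$-probability tending to 1. We have $x(s_0)=0$ and
$$|dx/dv|=(1-ss_0)\cot\phi\ge\frac{1-s_0^2}2\cdot\frac{\cot\theta}{s_0}.$$
At both ends of $D$, therefore, $|x|\ge\frac\epsilon2(1+v_0^2)^{-1/2}\cot\theta$, and
$$\nu x^2\ge\frac{\epsilon^2}{4\{(\nu\cot^2\theta)^{-1}+k'/\nu\}}\to\infty .$$
The claim follows because $b_{\nu-1}$ has variance $1/\nu$. So (i) holds with $M=(1-\epsilon)^2k/(1+2\epsilon)$. Lemma 3 with $\epsilon$ small gives the first assertion.

For the second assertion, let the projected responses be $\lambda Z_0+Z_i$, with independent standard normal vectors $Z_i$ and $(1+\lambda^2)^{-1}=(1-1/k)\sin^2\theta_0$. Now $\xi$ is the fixed covariate direction, $e=Z_0/|Z_0|$ and $\mathcal F=\sigma(Z_0)$.

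Choose $\omega\to\infty$ with $\omega k=o(\sqrt\nu)$. Add to $A$ the requirement $\big||Z_0|^2/\nu-1\big|\le\omega/\sqrt\nu$, which is independent of $e$ and has probability tending to 1. Given $Z_0$, the direction of $\lambda Z_0+Z_1$ has uniform longitude. With conditional probability tending to 1, its angle satisfies
$$\sin^2\phi=(1+\lambda^2)^{-1}\{1+O(\omega/\sqrt\nu)\}.$$
This implies (B4), so (i) follows as before.

Finally, given $Z_0$ we can write $t_1=(z+X)/Q$, where $z=\lambda\xi^TZ_0$ and $X$ is standard normal and independent of $Q>0$. On $A$, $EQ^2=1+z^2/(\nu\cot^2\theta)\le1+z^2$. Now (B1) gives (ii). ∎

### Lower bound in Theorem 1(b)

Take $k=(1-\delta)K$. When $k>1$, use Lemma 4 and (A7). When $k\le1$, use identical tests. Then let $\delta\downarrow0$. ∎

### Lower bound in Theorem 1(c)

Fix a small $\epsilon>0$ and define $\theta_1,\theta_2$ by $2u_\nu(\theta_j)=(1+j\epsilon)\alpha$. Draw the $a_i$ uniformly from the double cap $B=\{y:|e^Ty|\ge\cos\theta_2\}$. Let $\mathcal F=\sigma(\xi)$ and $A=\{\theta\le\theta_1\}$. Condition (ii) follows from (B3) if $\nu\ge3$. If $\nu\le2$, then $\theta_2\to0$, so $|t_1|\ge1$ on $A$ and (ii) again holds.

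Choose $\beta$ with $K_\beta=\nu\log(K/\nu)$. Let $y$ be uniform on the points at angle $\chi\le\pi/2$ from $\xi\in A$, where $2u_\nu(\chi)\le\beta$. Then $\tan\chi\le K_\beta^{-1/2}\tan\theta_1$. The cosine rule, as in (B2), gives
$$\cos\theta_1-e^Ty\le\sin\theta_1\tan\theta_1\,(K_\beta^{-1}+|W|K_\beta^{-1/2})=o_P(1/\nu)\sin\theta_1\tan\theta_1 .$$
On the other hand, $h_\nu(\theta_1)\le2\nu\cot\theta_1$ by (A1). Hence
$$\cos\theta_1-\cos\theta_2\ge(\theta_2-\theta_1)\sin\theta_1\ge\frac{\sin\theta_1\tan\theta_1}{2\nu}\log\frac{1+2\epsilon}{1+\epsilon}.$$
So $P(y\in B)\to1$, uniformly in such $\xi$ and $\chi$.

The p-value of a uniformly distributed direction is uniform, and $B$ has probability $(1+2\epsilon)\alpha$. With $\gamma=\alpha/d$, we obtain on $A$
$$E(p_1^{-1};p_1\ge\gamma\mid\xi)\ge\frac{1-o(1)}{(1+2\epsilon)\alpha}\int_\gamma^\beta\frac{dp}p .$$
By (A2),
$$\log\frac\beta\gamma\ge\frac\nu2\log\frac{\nu+K\tau^2}{\nu+K_\beta\tau^2}\ge\frac\nu2\log\frac K{2K_\beta}\sim\Lambda\to\infty .$$
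By (A7), Lemma 3 applies with $M=\Lambda/(1+2\epsilon)$. Let $\epsilon\downarrow0$. ∎

### Lower bounds in Theorem 1(a) and Theorem 2

It suffices to treat $f(p)=\cot(\pi p)$. If no constants worked, there would be a sequence with $\alpha\to0$ and $R/\Lambda\to0$. Since $R\ge1-o(1)$, we would have $\Lambda\to\infty$. By (b) and (c), $K/\nu$ would stay bounded away from 0 and $\infty$, so $\Lambda$ would be of order $\nu$.

By (A7), we could then choose $k=o(\nu)$ with $k/(R+1+\alpha\log d)\to\infty$. This contradicts Lemma 4. The lower bounds in Theorem 2 follow from $\bar R\ge R$. ∎

### Proof of Corollary 1 and of (1)

By (A2),
$$\max\{1/\nu,\,1/(1+K\tau^2)\}\log d\le\tfrac12\log K\le(1/\nu+1/\tau^2)\log d .$$
By (A3), $\min(\nu,\tau^2)$ has the same order as $\min\{\nu,\log(1/\alpha)\}$. The condition in the corollary is thus equivalent to $K\to1$.

If $K\to1$, Theorem 1(b) shows that the critical value at level $(1+\delta)\alpha$ is eventually below $\cot(\pi\alpha)$, for every $\delta>0$. Identical tests reject with probability at least $\alpha$, so sufficiency follows.

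Otherwise $K\ge1+3\delta$ along a subsequence, for some $\delta>0$. Give positive weight to only $d'$ tests, where $d'$ is the smallest number for which this inequality holds. The corresponding $K$ tends to $1+3\delta$. By Theorem 1(b), the critical value at level $(1+\delta)\alpha$ eventually exceeds $\cot(\pi\alpha)$ in both models.

For (1), take $k=1/\rho$ and $\alpha=(1-\epsilon)k/(\pi t)$. For every choice of $\nu\ge t$, (A3) gives $K\to1+\eta>k$. By Lemma 4, the equicorrelated model has $P(T>t+1)>\alpha$ for all large $t$ and all $\nu\ge t$. As $\nu\to\infty$ with $t$ fixed, its $t$-statistics converge to $z$-scores with correlation $\rho$. Apply this with $f(p)=\cot(\pi p)$ and let $\epsilon\downarrow0$. ∎

## Web Appendix C: Proofs for the new test and the generalized means

### Proof of Theorem 3

Drop the subscript $\nu$. Let $S_\delta$ be $S$ with score $G_\delta(p)=G\{\max(p,\delta)\}$. It is a Lipschitz function of $\xi$.

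For one test, $p^+=u(\theta)$ and $\partial_\theta G=-(1-u)/u'$. Let $\bar\psi(u)$ be the mean of $\psi$ on $\{p^+=u\}$. For $0\le\psi\le1$,
$$E\langle\nabla\psi,\nabla G_\delta\rangle=-\int_\delta^1(1-u)\bar\psi'(u)\,du=(1-\delta)\bar\psi(\delta)-\int_\delta^1\bar\psi\le1-E\psi.\tag{C1}$$
Averaging over $w$ shows that Lemma 2 applies to $S_\delta$ with $F(u)=1-u$.

Suppose $t>0$ and $m(t)=P(S_\delta>t)=a>0$. Since $S_\delta\ge0$,
$$t=\int_0^tm+\int_0^t(1-m)\le\int_0^1\frac{u(1-u)}{\mathcal I(u)^2}\,du+\int_a^1\frac{(1-u)^2}{\mathcal I(u)^2}\,du=c^*(a).$$
The first integral was bounded by $ES_\delta\le\int_0^1G$, and the second by Lemma 2. The last equality is Fubini's theorem. As $c^*$ is strictly decreasing, $P\{S_\delta>c^*(\alpha)\}\le\alpha$. Letting $\delta\downarrow0$ proves validity.

For sharpness, fix $\alpha'<\alpha$ and let $U$ be uniform on $(0,1)$. Let $\mu$ be the law of a point with uniform longitude whose angle $\phi$ from the pole satisfies $u(\phi)=\min(U,\alpha')$. On the open cap $B$ of probability $\alpha'$, $\mu$ agrees with the uniform law.

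Let $V(\xi)$ be the statistic $S$ with directions distributed as $\mu$. The identity in (C1), as $\delta\downarrow0$, gives $E\langle\nabla\psi,\nabla V\rangle=\int\psi\,d\mu-E\psi$ for smooth $\psi$. Thus $V$, which is continuous on $B$, is harmonic there. It is rotationally symmetric, so by the maximum principle it is constant on $B$. Its value at the pole is $c^*(\alpha')>c^*(\alpha)$.

Draw $d$ directions independently from $\mu$ and use equal weights. By the law of large numbers, the rejection probability given $\xi\in B$ tends to 1 as $d\to\infty$. The supremum is therefore at least $\alpha'$. Let $\alpha'\uparrow\alpha$. ∎

### Proof of Corollary 2

Let $\alpha'=(1+\epsilon)\alpha$. Since $\mathcal I_\nu(u)=\mathcal I_\nu(1-u)$,
$$c_\nu^*(\alpha')\le J_\nu(\alpha')+2\int_0^{\pi/2}\frac{d\theta}{h_\nu(\theta)} .$$
The integral is $O(\nu^{-1}\log\nu)$, because $h_\nu\ge\max(\nu\cot\theta,2\sqrt\nu/\pi)$.

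We also have $\alpha\tau^2\log\nu\to0$. When $\log(1/\alpha)\le\nu$, this follows from (A3) and the hypothesis. Otherwise it follows from $\alpha\tau^2\le5\alpha^{3/5}$. By (A4), therefore,
$$c_\nu^*(\alpha')\le\{1+o(1)\}/(\alpha'\nu\tau^2).$$

Put $\beta=\alpha/(2dK)$ and $H=d^{-1}\sum_i\{\max(p_i,\beta)\}^{-1}$. If $T>c$, Theorem 1(b) gives $H\ge\min(\pi T,2K/\alpha)\ge\{1-o(1)\}K/\alpha$.

Let $h$ be the value of $h_\nu$ at the cap of probability $\beta/2$. By (A1) and (A2), $h^2\sim\nu K\tau^2$, since $\{1/\nu+1/(K\tau^2)\}\log(2K)\to0$. For $u\ge\beta/2$ we have $\mathcal I_\nu(u)\le hu$, so
$$G_\nu(u)\ge h^{-2}\{1/u-\log(e/u)\}.$$
Jensen's inequality now gives
$$S\ge h^{-2}\{H-\tfrac12\log(2eH)\}\ge\{1-o(1)\}/(\alpha\nu\tau^2),$$
which eventually exceeds $c_\nu^*(\alpha')$. ∎

### Proof of Theorem 4

The mean $M_b$ is nonincreasing in $b$, and a single test has $P(M_b<\alpha)=\alpha$. It thus suffices to treat $b\ge1-2/\nu$. Put $s=b\nu\in[\nu-2,\nu)$. For compact $D\subset\mathbb R^\nu$ of positive volume, let $\mathcal E(D)$ be the minimum of $\iint|x-y|^{-s}\,d\eta\,d\eta$ over probability measures $\eta$ on $D$. We use three classical facts.

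1. The potential $\int|x-y|^{-s}\,d\eta(y)$ of the minimizer is at most $\mathcal E(D)$ everywhere (Landkof, 1972, Chapters I–II).
2. For the unit ball, this potential is constant on the ball. The minimizer has density proportional to $(1-|y|^2)^{-(\nu-s)/2}$ if $s>\nu-2$, and is uniform on the boundary if $s=\nu-2$ (Landkof, 1972, Chapter II).
3. Balls maximize $\mathcal E$ among compact sets of given volume (Pólya and Szegő, 1951; Betsakos, 2004; Méndez-Hernández, 2006).

Evaluating the potential at the center shows that the unit ball has energy
$$\mathcal E_0=\Gamma\{(\nu-s)/2\}\,\Gamma(1+s/2)/\Gamma(\nu/2).$$
This equals 1 for $s=\nu-2$. For $s>\nu-2$ it is a mean of $|y|^{-s}$ over the open ball, and so exceeds 1.

Write $v(x,y)$ for the volume of a ball of radius $|x-y|$. Let $\mu$ be a finite measure, and let $D$ be a compact subset of $\{x:\int v(x,y)^{-b}\,d\mu(y)>t\}$ with positive volume. Integrating against the minimizer for $D$ and using facts 1 and 3 gives $t\le\mathcal E_0\,\mu(\mathbb R^\nu)\,\mathrm{vol}(D)^{-b}$. Hence
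$$\mathrm{vol}\Big\{x:\int v(x,y)^{-b}\,d\mu(y)>t\Big\}\le\{\mathcal E_0\,\mu(\mathbb R^\nu)/t\}^{1/b}.\tag{C2}$$

Identify antipodal points of $S^\nu$. Then $p_i$ is the probability of a ball whose radius is the distance from $\xi$ to $a_i$. Fix $\epsilon>0$. Choose $r$ so small that, in normal coordinates on any ball $B(z,r)$, probability and p-values agree with suitably normalized volume and with $v$ up to a factor $1+\epsilon$.

Let $\mu=\sum_iw_i\delta_{a_i}$ and $V=M_b^{-b}$. On $B(z,r-\delta)$, the tests outside $B(z,r)$ contribute at most a constant $C_\delta$ to $V$. By (C2) and $1/b>1$,
$$P\{V>t,\ \xi\in B(z,r-\delta)\}\le(1+\epsilon)^{1+1/b}\,\mu\{B(z,r)\}\left(\frac{\mathcal E_0}{t-C_\delta}\right)^{1/b}.$$
Averaging over uniform $z$ gives
$$P(V>t)\le(1+\epsilon)^{1+1/b}\,\frac{u_\nu(r)}{u_\nu(r-\delta)}\left(\frac{\mathcal E_0}{t-C_\delta}\right)^{1/b},$$
uniformly in $\mu$. Put $t=\alpha^{-b}$ and let $\alpha$, $\delta$ and $\epsilon$ tend to 0 in this order. The upper limit in the theorem is at most $\mathcal E_0^{1/b}$.

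For the lower limit, place the minimizer of fact 2 on a ball of volume $(1-\epsilon)\mathcal E_0^{1/b}\alpha$ in normal coordinates. For $\xi$ in this ball, the mean of $p^{-b}$ under this measure is $\{1+o(1)\}(1-\epsilon)^{-b}\alpha^{-b}$, which exceeds $\alpha^{-b}$ for small $\alpha$. Draw $d$ equally weighted directions from the measure and let $d\to\infty$. The law of large numbers gives $\sup P(M_b<\alpha)\ge\{1-\epsilon-o(1)\}\mathcal E_0^{1/b}\alpha$. Let $\epsilon\downarrow0$. ∎
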